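# Structure of formulas that fit every finite set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some formulas of fixed complexity can reproduce any labeling of any finite set. We study the source of this ability, assuming neither periodicity nor smoothness. We prove that every family of classifiers that is not precompact in $L^1$ shatters all finite sets once a single non-polynomial neuron is placed in front of it. With only an affine map in front, the sole obstruction is approximability by nilsequences of bounded complexity. This divides all collections of Borel activation functions into three types. For analytic activations only two remain: either every fixed architecture is learnable under every absolutely continuous distribution, or one fixed architecture shatters all finite sets and yields, after one integration, a formula dense in $C([0,1])$. The main tool is a version of Kronecker's theorem for an arbitrary sequence of measurable functions.

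## 1 Introduction

Informally, a parameterized formula is *finitely universal* if it has fixed complexity and yet fits arbitrary data on an arbitrary finite set. An example due to Yarotsky [26] is
$$f(x)=c\sin(\omega\psi(bx)+h),\tag{1}$$
where $\psi$ is analytic and not a polynomial. He places it in a hierarchy $\mathcal G_0\supset\mathcal G_1\supset\mathcal G_2$, consisting of the families that have infinite VC-dimension, that are dense on every finite set, and that are dense in $C([0,1])$.

The word "every" matters here. By Kronecker's theorem, $c\sin(\omega x)$ already fits almost every finite set. More generally, by Talagrand's theorem [22], a family of classifiers that is not precompact in $L^1$ shatters almost every finite subset of some set of positive measure. Such statements say nothing about structured sets, such as grids. Indeed, the main theorem of [26] shows that algebraic functions of $x,e^{P_1(x)},\dots,e^{P_N(x)}$ of bounded complexity, with polynomial $P_j$, cannot fit general data on long grids.

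For neural networks, both extremes are well documented. Activations definable in an o-minimal structure give finite VC-dimension [16, 12]. At the other end, there are many universal networks of fixed size [17, 25, 21, 5, 15]. Those known to us either have a periodic ingredient (sine, integer part, triangle wave) or have a dense list of targets built into the activation. This leaves two questions. *Can an activation make networks unlearnable without letting them fit every finite set? Are polynomial phases the only obstruction to doing so?*

**Our contribution.** We answer both questions for arbitrary Borel activations.

1. We prove Kronecker's theorem with $\sin(nx)$ replaced by any sequence of measurable functions. The exceptional configurations still lie in countably many hyperplanes (Section 3).
2. We show that an affinely invariant family of classifiers shatters every finite set unless it is approximable by polynomial phases on nilmanifolds. An entropy criterion detects this structure exactly (Section 4).
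3. We show that one non-polynomial neuron always destroys the obstruction. In particular, the sine in (1) can be replaced by any uniformly continuous function that oscillates at a positive rate (Section 5).
4. We deduce a trichotomy for activation functions, whose middle case contains only piecewise polynomial activations. Every analytic activation outside the learnable case gives a universal formula of Boshernitzan's type [3] (Section 6).

The longer proofs are in the appendices named in the theorem headings.

## 2 Three levels of oscillation

Let $I=[0,1]$. Functions are Borel and defined on $\mathbb R$, while norms refer to their restrictions to $I$. A *classifier* takes values in $\{0,1\}$, and a real function $g$ defines the classifier $\mathbf 1[g>0]$. A family of classifiers *shatters* a finite set $X$ if it realizes all $2^{|X|}$ labelings of $X$.

A family $C$ of classifiers is *precompact* if it is totally bounded in $L^1(I)$. By Benedek and Itai [1], total boundedness in $L^1(\mu)$ is equivalent to PAC learnability under the distribution $\mu$.

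The next level generalizes polynomial phases. A *nilmanifold* is a compact quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a lattice. A map $g:\mathbb R\to G$ is *polynomial of degree $\le d$* if $\log g$ is a polynomial of degree $\le d$ with values in the Lie algebra $\mathfrak g$. For a fixed $d$ and a fixed continuous $F:G/\Gamma\to\mathbb R$, we call
$$\{\,u\mapsto F(g(u)\Gamma)\ :\ \deg g\le d\,\}\tag{2}$$
a *nil-family*. It is a formula whose parameters are the coefficients of $\log g$. When $G/\Gamma$ is a torus, (2) is a continuous function of $e^{iP_1(u)},\dots,e^{iP_N(u)}$.

By taking products of nilmanifolds, a fixed continuous function of members of several nil-families ranges in one nil-family. A finite union of nil-families also lies in one: add a circle factor, and let a constant coordinate on it select the family.

We call $C$ *nil-approximable* if for every $\epsilon>0$ it lies in the $\epsilon$-neighborhood, in $L^1(I)$, of one nil-family. Each continuous function on $I$ belongs to a nil-family, so precompact families are nil-approximable. The families that are not nil-approximable form the third level.

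Shattering alone cannot be characterized in such terms. Indicators of finite sets shatter everything, although they vanish almost everywhere. We therefore also measure how much information a function produces on a random copy of $X$. For finite $X\subset I$, define the *sample*
$$S(f,X)=\big(f((1-x)a+xb)\big)_{x\in X},\qquad a,b\text{ independent and uniform on }I.$$
Let $\operatorname{Ent}(C,X)$ be the supremum over $f\in C$ of the Shannon entropy of $S(f,X)$, in bits. We write $X_N$ for the uniform grid of $N$ points from $0$ to $1$, and $h_2$ for the binary entropy function.

## 3 Kronecker's theorem without periodicity

Every sequence of real functions $f_n$ has a subsequence with a *Young measure*. This is a family $(\nu_u)_{u\in I}$ of probability measures on $[-\infty,\infty]$ such that, for each continuous $\varphi:[-\infty,\infty]\to\mathbb R$, the functions $\varphi\circ f_n$ converge weakly in $L^2(I)$ to
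$$\bar\varphi(u)=\int\varphi\,d\nu_u.$$
We call $u\in(0,1)$ *regular* if it is a Lebesgue point of every $\bar\varphi$. Almost every $u$ is regular, by separability.

**Theorem 1 (B).** *Let $f_n$ have Young measure $\nu$. There are a subsequence and, for each $N$, a countable union $\mathcal R_N\subset\mathbb R^N$ of hyperplanes through the origin with the following property. For $\lambda\notin\mathcal R_N$ and continuous $\varphi_1,\dots,\varphi_N$,*
$$\iint\chi(a,t)\prod_{i=1}^N\varphi_i\big(f_n(a+t\lambda_i)\big)\,da\,dt\ \longrightarrow\ \iint\chi(a,t)\prod_{i=1}^N\bar\varphi_i(a+t\lambda_i)\,da\,dt\tag{3}$$
*along this subsequence, for every $\chi\in L^1(\mathbb R^2)$ supported where all $a+t\lambda_i\in I$.*

Thus the values at the points $a+t\lambda_i$ become independent. For $f_n(u)=\sin(nu)$ one can take the rational hyperplanes, as in Kronecker's theorem.

The closest earlier results concern a single stationary process. These are the joint ergodicity criterion of Berend and Bergelson [2] and the multiple ergodic theorem for flows of Potts [19]. Weak continuity of products of arbitrary functions is known for three non-resonant phases [11] and for polynomial progressions with distinct degrees [13]. We need any number of factors, with functions that may oscillate on many unrelated scales. Our proof rests on the inverse theorem of Green, Tao and Ziegler [9] and the equidistribution theorem of Green and Tao [8].

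## 4 Compositions with affine functions

A given set $X$ may lie in $\mathcal R_N$. The next theorem describes the families for which this can be an obstruction.

**Theorem 2 (C).** *Let $C$ be any family of classifiers.*

1. *If $C$ is nil-approximable, then $\operatorname{Ent}(C,X_N)=o(N)$.*
2. *Otherwise there is $c>0$ such that, for every finite $X\subset I$, some $f\in C$ has a sample $S(f,X)$ that has entropy at least $c|X|$ and takes all $2^{|X|}$ values with positive probability.*

In particular, suppose that $C$ is invariant under affine substitutions, as neural networks are. If $C$ misses one labeling of one finite set, then it is nil-approximable. This is a converse to the principle of [26] that polynomial phases obstruct fitting. Related links between independence, complexity and nilmanifolds are known in topological dynamics [4, 10].

## 5 Compositions with non-polynomial functions

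We call $\psi$ *piecewise polynomial* if there are countably many polynomials such that, at almost every point, $\psi$ equals one of them. A function that is analytic and non-polynomial on some interval is not piecewise polynomial. For a family $H$, put one $\psi$-neuron in front of it:
$$H[\psi]=\{\,x\mapsto f(\alpha+t\psi(wx+\beta))\ :\ f\in H,\ \alpha,t,w,\beta\in\mathbb R\,\}.$$

**Theorem 3 (D).** *Suppose that $\psi$ is not piecewise polynomial. Let a sequence in $H$ have Young measure $\nu$, and let $u$ be regular. Then for every finite $X\subset I$ there are $g_n\in H[\psi]$ such that $S(g_n,X)$ converges in law to a vector of independent variables, each with law $\nu_u$.*

Each value of $S(g_n,X)$ is the restriction to $X$ of a member of $H[\psi]$. Hence $H[\psi]$ approximates every map $X\to\operatorname{supp}\nu_u$.

**Theorem 4.** *Suppose that $\psi$ is not piecewise polynomial.*

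1. *If a family $C$ of classifiers is not precompact, then $C[\psi]$ shatters every finite $X\subset I$. Moreover, $\operatorname{Ent}(C[\psi],X)\ge c|X|$ with $c>0$ independent of $X$.*
2. *If, in Theorem 3, the set $K=\mathbb R\cap\operatorname{supp}\nu_u$ has positive Hausdorff dimension, then for some $k$ the family $\{c_0+\sum_{j=1}^kc_jg_j: c_j\in\mathbb R,\ g_j\in H[\psi]\}$ belongs to $\mathcal G_1$. If $K$ contains an interval, $k=1$ suffices.*
3. *Let $\sigma$ be uniformly continuous. Suppose that there are a nondegenerate interval $J$, a constant $\rho>0$ and $T_n\to\infty$ such that $[0,T_n]$ contains at least $\rho T_n$ disjoint intervals whose images under $\sigma$ each cover $J$. Then the family*
$$c\,\sigma(\alpha+t\psi(wx+\beta))+c_0$$
*belongs to $\mathcal G_1$.*

*Proof.* 1. Take an $L^1$-separated sequence in $C$ that converges weakly to a function $p$. If $p$ took only the values $0,1$ almost everywhere, the convergence would be strong. So at some regular $u$ the measure $\nu_u$ is a Bernoulli law with $0<p(u)<1$. Theorem 3 gives both claims, with $c=h_2(p(u))$.

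2\. Choose $k$ with $k\dim K>2$, so that $\dim K^k>2$. A Borel set of dimension greater than 2 projects, on almost every line, onto a set with nonempty interior [18, Chapter 4]. Thus some $c_1K+\dots+c_kK$ contains an interval. After scaling and shifting, it contains any prescribed finite set of values. Now approximate the $k$ resulting maps $X\to K$ separately.

3\. Let $f_n(u)=\sigma(T_nu)$. At least $\rho T_n/2$ of the given intervals have length at most $2/\rho$, and their lengths are bounded below by uniform continuity. Let $\mu_n$ put mass $1/T_n$ at $v/T_n$ for the left endpoint $v$ of each of them. Along a subsequence, $\mu_n$ converges weakly to some $\mu\ne0$, and $f_n$ has a Young measure.

Let $\varphi\ge0$ be continuous and positive somewhere on $J$. By uniform continuity, the integral of $\varphi\circ\sigma$ over each interval is at least some $\tau(\varphi)>0$. In the limit, $\bar\varphi(u)\,du\ge\tau(\varphi)\,d\mu(u)$. Hence $\mu$ is absolutely continuous, and $J\subset\operatorname{supp}\nu_u$ for $\mu$-almost every $u$. Apply part 2. ∎

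Part 2 needs some hypothesis on the values, since a combination of $k$ classifiers takes at most $2^k$ of them.

## 6 Neural networks and universal formulas

Let $\Sigma$ be any collection of Borel functions $\mathbb R\to\mathbb R$. An *architecture* $\mathcal A$ is a finite feedforward network with an affine output neuron and an activation from $\Sigma$ at each hidden neuron. All weights and biases are free. For a one-dimensional input, $C_{\mathcal A}$ denotes the resulting family of classifiers.

**Theorem 5.** *Exactly one of the following holds.*

- **(I)** *Every $C_{\mathcal A}$ is precompact. In this case every architecture, in every input dimension, is learnable under every absolutely continuous distribution.*
- **(II)** *Every $C_{\mathcal A}$ is nil-approximable, but some $C_{\mathcal A}$ is not precompact. In this case all activations in $\Sigma$ are piecewise polynomial.*
- **(III)** *There are $\mathcal A$ and $c>0$ such that $C_{\mathcal A}$ shatters every finite $X\subset I$ and $\operatorname{Ent}(C_{\mathcal A},X)\ge c|X|$. In this case the same number of hidden neurons suffices to shatter every finite subset of every $\mathbb R^d$.*

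*Proof.* If some $C_{\mathcal A}$ is not nil-approximable, part 2 of Theorem 2 gives (III), and (I) and (II) fail. If all are nil-approximable, part 1 excludes (III), and exactly one of (I), (II) holds.

In case (II), suppose that some $\psi\in\Sigma$ is not piecewise polynomial. The family $C_{\mathcal A}[\psi]$ is realized with one extra neuron, so Theorem 4 gives (III), a contradiction.

In case (III), map a finite subset of $\mathbb R^d$ injectively into $I$ by an affine function.

In case (I), fix an architecture with $d$ inputs and a cube. The restrictions of its classifiers to axis-parallel segments belong, after rescaling, to one family $C_{\mathcal A}$. They therefore have a common $L^1$ modulus of continuity. By Fubini's theorem and the Kolmogorov–Riesz criterion, the classifiers are totally bounded in $L^1$ of the cube. Since the cube is arbitrary, they are totally bounded in $L^1(\mu)$ for each absolutely continuous probability measure $\mu$. ∎

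All three cases occur. Activations such as ReLU and tanh give finite VC-dimension and have type (I). The sine has type (III), as does every analytic $\sigma$ satisfying part 3 of Theorem 4.

The pair consisting of ReLU and the fractional part $\{x\}$ has type (II). The classifiers $\mathbf 1[\{2^nx\}>1/2]$ rule out (I). To rule out (III), we show that a fixed architecture realizes only $N^{O(1)}$ labelings of $\{1,\dots,N\}$.

Regard signals as vectors in $\mathbb R^N$. Suppose that the constant vector, the input and all previous signals lie in the span of $O(1)$ integer vectors $e_j$ with entries $N^{O(1)}$, and that there are $N^{O(1)}$ possible lists $(e_j)$. Let $z=\sum\theta_je_j$ be the next preactivation. An arrangement of $N^{O(1)}$ hyperplanes in bounded dimension has $N^{O(1)}$ faces. So $z$ has $N^{O(1)}$ possible sign patterns, and $\operatorname{ReLU}(z)$ lies in the span of the vectors $e_j\mathbf 1[z>0]$. Similarly,
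$$\{z\}=\sum\{\theta_j\}e_j-\Big\lfloor\sum\{\theta_j\}e_j\Big\rfloor,$$
and the last vector has entries $N^{O(1)}$ and $N^{O(1)}$ possible values. The claim follows by induction.

If all activations are analytic on $\mathbb R$, case (II) is impossible: they would be polynomials, which have type (I). In the remaining case (III), one integration produces a universal formula.

**Theorem 6.** *Let the activations be analytic on $\mathbb R$ and not of type (I). Then there is an architecture $\mathcal A$ such that the family*
$$y(x)=c_0+c\int_0^x\tanh f(u)\,\big(\tanh g(u+\delta)-\tanh g(u)\big)^2du,\tag{4}$$
*where $f,g$ are networks with architecture $\mathcal A$ and $c_0,c,\delta\in\mathbb R$, belongs to $\mathcal G_2$.*

*Proof.* Take $\mathcal A$ from (III). By lowering the output bias slightly, it realizes any strict signs on any finite set. Fix $y_*\in C(I)$ and $\eta>0$, and choose $g$ with alternating signs on a fine grid containing $0$ and $1$. Being analytic, $g$ has finitely many sign changes $z_1<\dots<z_m$ in $I$. Put $z_0=0$ and $z_{m+1}=1$. If the grid is fine enough, $y_*$ varies by at most $\eta$ on each $[z_j,z_{j+1}]$.

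Starting from $y_0=y_*(0)$, choose successively $y_j=y_{j-1}\pm\eta$ with $|y_j-y_*(z_j)|\le\eta$. Choose $f$ so that $f(z_j)$ has the sign of $y_j-y_{j-1}$. Take a small $\delta>0$, set $c_0=y_0$ and $c=\eta/(4\delta)$, and multiply $f$ and $g$ by a factor tending to infinity.

By dominated convergence, (4) tends uniformly to the function that moves linearly from $y_{j-1}$ to $y_j$ on each $[z_j-\delta,z_j]$ and is constant in between. This function is within $3\eta$ of $y_*$. ∎

## 7 Discussion

**The two ingredients.** In formula (1), the sine supplies oscillation and $\psi$ moves the data points off countably many hyperplanes. For shattering, any failure of precompactness can take the first role, and any function that is not piecewise polynomial can take the second. The example after Theorem 5 also shows why the triangle wave in the activation of [21] needs a non-polynomial companion.

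**Limits of the results.** The alternatives in Theorem 5 are separated by entropy. We do not claim that activations of types (I) and (II) can never shatter all finite sets using features of vanishing measure. We also give no bounds on the weights, and we do not address membership in $\mathcal G_2$ without integration.

**The learnable case.** Type (I) is defined by a property of all architectures. It would be useful to have a test for it in terms of the activation alone, at least for elementary functions.

## A Uniformity norms and nil-families

This appendix transfers standard tools of higher-order Fourier analysis to the interval. For a bounded real function $f$ on $I$, extended by zero, and for $s\ge2$, the Gowers norm [7] is defined by
$$\|f\|_{U^s}^{2^s}=\int_{\mathbb R^{s+1}}\prod_{\omega\in\{0,1\}^s}f(u+\omega\cdot h)\,du\,dh.$$
If $|f|\le1$, the right side is at most $\|f\|_1$. So the convex set $\{f:|f|\le1,\ \|f\|_{U^s}\le\epsilon\}$ is closed in $L^2(I)$, and hence weakly closed.

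**Lemma 1.** *Fix distinct $\lambda_1,\dots,\lambda_N$ and $\chi\in L^1(\mathbb R^2)$. Let $f_i,\phi_i:I\to[0,1]$, extended by zero, satisfy $\|f_i-\phi_i\|_{U^{N+1}}\le\epsilon$. Then*
$$\iint\chi\prod_if_i(a+t\lambda_i)-\iint\chi\prod_i\phi_i(a+t\lambda_i)\to0\qquad(\epsilon\to0),$$
*uniformly in $f_i,\phi_i$.*

*Proof.* Let $\ell_0,\dots,\ell_s$ be pairwise independent linear forms on $\mathbb R^2$, and let functions $r_j$ with $|r_j|\le1$ be supported in a fixed bounded interval. Applying Cauchy–Schwarz once along each $\ker\ell_j$, $j\ge1$, gives the usual generalized von Neumann inequality
$$\Big|\int\prod_jr_j\circ\ell_j\Big|\le K\|r_0\|_{U^s},$$
where $K$ depends only on the forms and the interval. Choose two more forms $\ell',\ell''$ so that they and the $N$ forms $a+t\lambda_i$ are pairwise independent. Approximate $\chi$ in $L^1$ by a finite sum of products $\chi'(\ell')\chi''(\ell'')$ with bounded, compactly supported factors. Now replace $f_i$ by $\phi_i$ one at a time, using the inequality with $s=N+1$. ∎

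We will use the following group. Given $G/\Gamma$ and $d\ge1$, put $\mathfrak g_0=\mathfrak g$, and for $j\ge1$ let $\mathfrak g_j$ be term number $\lceil j/d\rceil$ of the lower central series. The maps
$$p(v)=\exp\sum_jv^j\xi_j,\qquad \xi_j\in\mathfrak g_j,$$
form a connected, simply connected nilpotent Lie group $\mathcal P$ under pointwise multiplication. It contains all polynomial maps of degree $\le d$. The subgroup $\Lambda=\{p:p(\mathbb Z)\subset\Gamma\}$ is a lattice in $\mathcal P$ [9, Appendix C].

**Lemma 2.** *For $s\ge2$ and $\epsilon>0$ there are $c>0$ and a nil-family $\mathcal N$, bounded by 1, with the following property. If $|f|\le1$ and $\|f\|_{U^s}\ge\epsilon$, then $\int_If\phi\ge c$ for some $\phi\in\mathcal N$.*

*Proof.* The inverse theorem [9, Theorem 1.3] concerns sequences $(a_k)_{k\le M}$, bounded by 1, whose normalized discrete $U^s$ norm is at least $\epsilon/2$. It states that
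$$\Big|\frac1M\sum_ka_kF(g^ky)\Big|\ge c'$$
for some $g\in G$ and $y\in G/\Gamma$. Here $G/\Gamma$ belongs to a finite list, $|F|\le1$, and $F$ has bounded Lipschitz constant. The list and the constants depend only on $s$ and $\epsilon$. After decreasing $c'$, the Arzelà–Ascoli theorem lets us take $F$ from a finite list of real functions. Including their negatives, we may drop the absolute value.

Choose a continuous $\tilde f$ with $|\tilde f|\le1$, $\|f-\tilde f\|_1\le c'/4$ and $\|\tilde f\|_{U^s}>\epsilon/2$. By convergence of Riemann sums, the theorem applies to $a_k=\tilde f(k/M)$ for large $M$. Fix a continuous 1-periodic $\theta:\mathbb R\to[0,1]$ that vanishes near the integers and has mean at least $1-c'/4$. For large $M$, the function
$$\phi(u)=\theta(Mu)F(g^{\lfloor Mu\rfloor}y)$$
then satisfies $\int_If\phi\ge c'/4$.

It remains to place $\phi$ in a nil-family independent of $M,g,y$. Take $\mathcal P$ with $d=1$. The shifts $(T^vp)(w)=p(w+v)$ are unipotent automorphisms of $\mathcal P$, and $T^1\Lambda=\Lambda$. Hence $(\mathcal P\rtimes\mathbb R)/(\Lambda\rtimes\mathbb Z)$ is a nilmanifold, with the product $(p,v)(q,w)=(p\,T^vq,\ v+w)$. The function
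$$\tilde F(p,v)=\theta(v)\,F\big(p(-\{v\})\Gamma\big)$$
is continuous. It is right-invariant under the lattice, because $q(\lfloor v\rfloor)\in\Gamma$ for $q\in\Lambda$. Writing $y=y_0\Gamma$ and $p(w)=g^wy_0$, we get $\phi(u)=\tilde F\big((1,Mu)(p,0)\big)$. The argument is a polynomial map of bounded degree, as required. ∎

**Lemma 3.** *For $s\ge2$ and $\epsilon>0$ there is a nil-family with the following property. For every $f:I\to[0,1]$ it contains a function $\phi$ with values in $[0,1]$ such that*
$$\|f-\phi\|_{U^s}\le\epsilon,\qquad\int_I(f-\phi)(1-2\phi)\le\epsilon.\tag{5}$$

*Proof.* We use the boosting argument of [23]. Take $\mathcal N$ and $c\le\epsilon$ from Lemma 2, and start with $\phi=0$. If (5) fails, then $\int_I(f-\phi)r\ge c$ either for some $r\in\mathcal N$ or for $r=1-2\phi$. Replace $\phi$ by $\phi+cr$, clipped to $[0,1]$. This lowers $\|f-\phi\|_2^2$ by at least $c^2$, so the process stops within $c^{-2}$ steps. The final $\phi$ is one of finitely many fixed continuous functions of at most $c^{-2}$ members of $\mathcal N$. ∎

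A *character* of $G/\Gamma$ is a continuous homomorphism $\eta:G\to\mathbb R$ with $\eta(\Gamma)\subset\mathbb Z$. For a real polynomial $P$, let $\|P\|$ be the largest modulus of its nonconstant coefficients.

**Lemma 4.** *Let $g_n:\mathbb R\to G$ be polynomial maps of bounded degree such that $\|\eta\circ g_n\|\to\infty$ for every nonzero character $\eta$. Then for each continuous $\Phi$, the functions $\Phi(t,g_n(t)\Gamma)$ converge weakly on compact intervals to $\int_{G/\Gamma}\Phi(t,y)\,dy$.*

*Proof.* It suffices to prove that $\int_IF(g_n(t)\Gamma)\,dt\to\int F$ for Lipschitz $F$. Other intervals follow by an affine substitution, and general $\Phi$ by uniform continuity.

We use [8, Theorem 2.9]. For given $F$ and $\delta>0$, it provides a constant $K$ and a finite set of nonzero characters with the following property. If $p\in\mathcal P$ and
$$\Big|\frac1M\sum_{k\le M}F(p(k)\Gamma)-\int F\Big|>\delta,$$
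then one of these characters satisfies $\eta(p(k))=\sum_j\alpha_j\binom kj$ with $\operatorname{dist}(\alpha_j,\mathbb Z)\le KM^{-j}$ for all $j\ge1$.

Suppose that the integral for $g_n$ differs from $\int F$ by more than $\delta$. Apply the theorem to $p(k)=g_n(k/M)$ and let $M\to\infty$. For $j\ge1$ we have $\alpha_j\to0$ and $M^j\alpha_j\to(\eta\circ g_n)^{(j)}(0)$. Hence $\|\eta\circ g_n\|\le K$ for some $\eta$ in the finite set. This is possible for only finitely many $n$. ∎

## B Proof of Theorem 1

**Step 1: Normal form.** We claim that any sequence $\phi_n$ in a nil-family has a subsequence of the form
$$\phi_n(u)=\Phi(u,g_n(u)\Gamma)+o(1)\quad\text{uniformly on }I,\tag{6}$$
for some nilmanifold $G/\Gamma$, where $\Phi$ is continuous, the $g_n$ have bounded degree, $g_n(0)=1$, and $\|\eta\circ g_n\|\to\infty$ for all nonzero characters. The argument is the factorization procedure of [8].

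Write $\phi_n=F(\tilde g_n\Gamma)$ and $\tilde g_n(0)=\kappa_n\gamma_n$, with $\gamma_n\in\Gamma$ and, along a subsequence, $\kappa_n\to\kappa$. Then $g_n=\kappa_n^{-1}\tilde g_n\gamma_n^{-1}$ and $\Phi(u,y)=F(\kappa y)$ meet every requirement except possibly the last.

If the last one fails for $\eta$, pass to a subsequence on which $\eta\circ g_n$ converges to a polynomial $q$. Choose $\xi\in\mathfrak g$ with $\eta(\exp\xi)=1$, and replace $g_n$ and $\Phi$ by
$$\exp(-(\eta\circ g_n)\xi)\,g_n\qquad\text{and}\qquad\Phi(u,\exp(q(u)\xi)y).$$
The new maps have bounded degree and take values in $\ker\eta$, in which $\Gamma\cap\ker\eta$ is a lattice. The dimension has dropped, so the procedure terminates.

By Lemma 4, the sequence (6) converges weakly to $\phi_\infty(u)=\int\Phi(u,y)\,dy$.

**Step 2: The hyperplanes.** Fix a countable set of continuous functions $\varphi:[-\infty,\infty]\to[0,1]$ with dense linear span. It suffices to prove (3) for these. For each such $\varphi$ and all integers $s\ge2$, $k\ge1$, Lemma 3 gives a sequence $\phi_n$ in one nil-family with
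$$\|\varphi\circ f_n-\phi_n\|_{U^s}\le1/k.\tag{7}$$
By a diagonal argument, we may assume that all these countably many sequences have the form (6).

Take any $N$ of them, with repetitions allowed, and denote their data by $\phi_{i,n}$, $g_{i,n}$ and $G_i/\Gamma_i$. Take characters $\eta_i$, not all zero, and put
$$P_{i,n}=\eta_i\circ g_{i,n},\qquad M_n=\max_i\|P_{i,n}\|\to\infty.$$
There are countably many such choices. After a second diagonal argument, for every choice $P_{i,n}/M_n$ converges to a polynomial $P_i$, and some $P_i$ is nonconstant. Pick $j\ge1$ such that the coefficients $c_i$ of $u^j$ in the $P_i$ are not all zero, and include the hyperplane $\sum c_i\lambda_i=0$ in $\mathcal R_N$. Include also all hyperplanes $\lambda_i=\lambda_{i'}$ with $i\ne i'$.

**Step 3: Independence for nil-families.** Let $\lambda\notin\mathcal R_N$. For fixed $a$, consider the polynomial maps
$$t\mapsto\big(g_{i,n}(a+t\lambda_i)\big)_{i=1}^N\in\prod_iG_i.$$
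A nonzero character of the product is a tuple $(\eta_i)$ as above. It sends this map to $\sum_iP_{i,n}(a+t\lambda_i)$, in which the coefficient of $t$ is
$$M_n\Big(\sum_i\lambda_iP_i'(a)+o(1)\Big).$$
The polynomial $\sum_i\lambda_iP_i'$ is nonzero, since its coefficient of $a^{j-1}$ is $j\sum c_i\lambda_i$. So for all but countably many $a$, Lemma 4 applies to the product nilmanifold. Integrating in $t$, and then in $a$ by dominated convergence, gives
$$\iint\chi\prod_i\phi_{i,n}(a+t\lambda_i)\ \longrightarrow\ \iint\chi\prod_i\phi_{i,\infty}(a+t\lambda_i).\tag{8}$$

**Step 4: Removing the errors.** Apply (8) to the sequences associated with $\varphi_1,\dots,\varphi_N$, with $s=N+1$ and a given $k$. By (7) and weak closedness, we also have $\|\bar\varphi_i-\phi_{i,\infty}\|_{U^s}\le1/k$. By Lemma 1, each side of (8) differs from the corresponding side of (3) by a quantity that tends to zero as $k\to\infty$, uniformly in $n$. This proves (3). ∎

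## C Proof of Theorem 2

For every $x\in I$, the density of the point $(1-x)a+xb$ at $u\in I$ lies between $\min(u,1-u)$ and $2$.

**Part 1.** Fix $\epsilon<1/16$ and a nil-family (2) whose $\epsilon$-neighborhood contains $C$. The values of one of its members on an $N$-term arithmetic progression have the form $(F(p(k)\Gamma))_{0\le k<N}$ with $p\in\mathcal P$. Multiplying on the right by an element of $\Lambda$, we may take $p$ in a fixed compact set.

For $p,q$ in this set, $\log(pq^{-1})$ is a polynomial of bounded degree with coefficients $O(\operatorname{dist}(p,q))$. Also, $F(gy)\to F(y)$ uniformly in $y$ as $g\to1$. So an $N^{-O(1)}$-net in the compact set yields at most $N^K$ vectors that approximate all these sequences within $1/4$ in every coordinate. Here $K$ does not depend on $N\ge2$.

Let $f\in C$, and choose $\phi$ in the nil-family with $\|f-\phi\|_1\le\epsilon$. Approximate $S(\phi,X_N)$ by one of the $N^K$ vectors, and round it to a binary word. This word can differ from $S(f,X_N)$ in a given coordinate only if $|f-\phi|\ge1/4$ at the corresponding point. That event has probability at most $8\epsilon$. By subadditivity of entropy,
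$$\operatorname{Ent}(C,X_N)\le K\log_2N+Nh_2(8\epsilon).$$
Let $N\to\infty$ and then $\epsilon\to0$.

**Part 2.** There is $\delta>0$ such that no nil-family contains $C$ in its closed $3\delta$-neighborhood. Fix $X=\{x_1,\dots,x_N\}$ and a small $\epsilon\le\delta$. Take the nil-family of Lemma 3 with $s=N+1$, and an $f\in C$ at distance greater than $3\delta$ from it. Let $\phi$ satisfy (5). Since $f$ is a classifier,
$$|f-\phi|=(f-\phi)(1-2\phi)+2\phi(1-\phi).$$
Hence $\int_I\phi(1-\phi)\ge\delta$. As $\phi(1-\phi)\le1/4$, we have $\phi(1-\phi)\ge\delta/2$ on a set of measure at least $2\delta$. So there is a set $B\subset[\delta/2,1-\delta/2]$ with $|B|\ge\delta$ on which $\delta/2\le\phi\le1-\delta/2$.

*Step 1.* We show that all $N$ points $(1-x_i)a+x_ib$ lie in $B$ with probability at least some $\kappa(\delta,N)>0$. This is the averaging argument of Varnavides [24].

By the multidimensional Szemerédi theorem [6], there is $M$ such that every subset of $\{1,\dots,M\}^N$ of density at least $\delta/2$ contains points $k,k+re_1,\dots,k+re_N$ with $r\ge1$. Choose $(v,t)$ uniformly in $I\times[0,\delta/(2MN)]$, and write $k\cdot x=\sum k_ix_i$. For each $k$, the point $v+t\,k\cdot x$ lies in $B$ with probability $|B|$. Therefore, with probability at least $\delta/2$, the set of such $k$ has density at least $\delta/2$.

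It follows that for some fixed $(k,r)$, with probability at least $\delta/(2M^{N+1})$, all the points $v+t\,k\cdot x+rtx_i$ lie in $B$. Substitute $a=v+t\,k\cdot x$ and $b=a+rt$. The Jacobian is $r\ge1$, and on this event $a,b\in I$, because $rt\le\delta/2$. This proves the claim.

*Step 2.* Define a random word $W$ as follows. Choose $a,b$ uniformly in $I$. Then choose the bits $W_i$ independently, each equal to 1 with probability $\phi((1-x_i)a+x_ib)$. By Step 1, every word has probability at least $\kappa(\delta/2)^N$.

Each of the $N$ points lies in $B$ with probability at least $\delta^2/2$. Conditioning on $(a,b)$, we see that the entropy of $W$ is at least $N\delta^2h_2(\delta/2)/2$.

Apply Lemma 1 with factors $f$ or $1-f$, and correspondingly $\phi$ or $1-\phi$. It shows that the laws of $S(f,X)$ and $W$ are arbitrarily close when $\epsilon$ is small, uniformly in $f$ and $\phi$. Choosing $\epsilon$ small in terms of $\delta$ and $X$ proves part 2, with $c=\delta^2h_2(\delta/2)/4$. ∎

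## D Proof of Theorem 3

Distinct polynomials agree at finitely many points, so only countably many polynomials coincide with $\psi$ on a set of positive measure. Remove these coincidence sets. Since $\psi$ is not piecewise polynomial, we find a set $E$ of positive measure on which $\psi$ agrees with each polynomial only on a null set. Shrinking $E$, assume that $|\psi|\le L$ on $E$.

**Lemma 5.** *Let $\ell_0,\dots,\ell_m$ be pairwise independent linear forms on $\mathbb R^2$, let $c_0\ne0$ and let $d\in\mathbb R$. Then the set*
$$W=\Big\{z:\ \ell_0(z)\in E,\ \sum_ic_i\psi(\ell_i(z))=d\Big\}$$
*is null.*

*Proof.* Adding a term with zero coefficient if necessary, assume $m\ge1$. Suppose that $W$ has a density point $z_0$. For $h\in\mathbb R^m$, write
$$\Delta_h\psi(u)=\sum_{\omega\in\{0,1\}^m}(-1)^{|\omega|}\psi(u+\omega\cdot h).$$
For $1\le j\le m$, choose $e_j\in\ker\ell_j$ with $\ell_0(e_j)=1$. If all $2^m$ points $z+\sum\omega_jh_je_j$ lie in $W$, then the alternating sum of their equations gives $\Delta_h\psi(\ell_0(z))=0$. When $z-z_0$ and $h$ range over boxes of size $\rho\to0$, this happens for a proportion $1-o(1)$ of them. After translating the line and rescaling it by $\rho$, we obtain
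$$\Delta_h\psi(u)=0\ \text{ and }\ u\in E\quad\text{for all }(u,h)\in[-1,1]^{m+1}\text{ outside a set of measure }o(1).\tag{9}$$
Call an event *likely* if its probability is $1-o(1)$, uniformly in the parameters held fixed. By (9), the event $\Delta_h\psi(u)=0$ is likely for any random point of the cube whose density is bounded in terms of $m$. We now use self-correction, as in polynomial testing [20].

Put $V(u,h)=\psi(u)-\Delta_h\psi(u)$. Fix $|u|\le1/2$, and let $h$ be uniform in $[-1/2,1/2]^m$. If $h'$ is obtained by resampling the first coordinate of $h$, then
$$V(u,h)-V(u,h')=\Delta_{(h_1'-h_1,h_2,\dots,h_m)}\psi(u+h_1),$$
which is likely zero. Resampling the coordinates in turn, we see that two independent values of $V(u,\cdot)$ are likely equal. So $V(u,h)$ is likely equal to its median $p(u)$. The function $p$ is measurable, and by (9) it equals $\psi$ on $[-1/2,1/2]$ outside a set of measure $o(1)$.

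Let $r=1/(2m+2)$, and fix $(u,v)\in[-r,r]^{m+1}$. Choose $h^0,\dots,h^m$ independently and uniformly in $[-r,r]^m$. It is likely that
$$p(u+\tau\cdot v)=V\Big(u+\tau\cdot v,\ h^0+\sum_j\tau_jh^j\Big)\quad\text{for all }\tau\in\{0,1\}^m.$$
On this event, taking the alternating sum over $\tau$ gives
$$\Delta_vp(u)=-\sum_{\omega\ne0}(-1)^{|\omega|}\,\Delta_{(v_1+\omega\cdot h^1,\ \dots,\ v_m+\omega\cdot h^m)}\psi(u+\omega\cdot h^0).$$
Each term on the right is likely zero by (9), while the left side is not random. So for small $\rho$ we have $\Delta_vp(u)=0$ for all $(u,v)\in[-r,r]^{m+1}$.

A measurable function on an open interval whose differences of order $m$ vanish is a polynomial [14, Chapter 15]. Hence $p$ is a polynomial on $(-r/2,r/2)$. For small $\rho$ it agrees with $\psi$ on a subset of $E$ of positive measure, contrary to the choice of $E$. ∎

We now prove the theorem. Let $f_n\in H$ be the subsequence given by Theorem 1. Fix $X=\{x_1,\dots,x_N\}$ and $\epsilon>0$.

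**Step 1: Avoiding the hyperplanes.** Choose an interval in which $E$ has density at least $1-\epsilon/(2N)$. An invertible affine substitution in $\psi$ does not change $H[\psi]$, so we may assume that this interval is $I$. For $z=(a,b)\in I^2$, put
$$\lambda_i(z)=\psi((1-x_i)a+x_ib).$$
Let $Z$ be the set of $z$ for which all $N$ arguments lie in $E$. Then $|Z|\ge1-\epsilon$. By Lemma 5, the preimage in $Z$ of any affine hyperplane under $\lambda$ is null. Thus $\lambda(z)\notin\mathcal R_N$ for almost every $z\in Z$. By Fubini's theorem, also $(\lambda(z),\lambda(z'))\notin\mathcal R_{2N}$ for almost every $(z,z')\in Z^2$.

**Step 2: A second moment.** Let $Q=[u-r,u+r]\times[0,r]$, where $(L+1)r<\min(u,1-u)$. For continuous test functions $\varphi_i$ with values in $[0,1]$, define on $Q$
$$A_n(\alpha,t)=\int_Z\prod_i\varphi_i\big(f_n(\alpha+t\lambda_i(z))\big)\,dz,\qquad A(\alpha,t)=\int_Z\prod_i\bar\varphi_i(\alpha+t\lambda_i(z))\,dz.$$
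Theorem 1 for $N$ points, with dominated convergence in $z$, gives $A_n\to A$ weakly in $L^2(Q)$. Theorem 1 for $2N$ points gives $\int_QA_n^2\to\int_QA^2$ in the same way. Therefore $A_n\to A$ strongly in $L^2(Q)$.

**Step 3: Localization.** We have
$$\frac1{|Q|}\int_Q\Big|A-|Z|\prod_i\bar\varphi_i(u)\Big|\le\sum_i\frac1{2r}\int_{|v-u|\le(L+1)r}|\bar\varphi_i(v)-\bar\varphi_i(u)|\,dv.$$
The right side tends to zero with $r$, because $u$ is regular. Given finitely many tuples $(\varphi_i)$, choose first $r$ small and then $n$ large. There is then one point $(\alpha,t)\in Q$ at which
$$\Big|A_n(\alpha,t)-|Z|\prod_i\bar\varphi_i(u)\Big|\le\epsilon$$
for all these tuples. The function $g(x)=f_n(\alpha+t\psi(x))$ belongs to $H[\psi]$. Since $|Z|\ge1-\epsilon$, it satisfies
$$\Big|\mathbb E\prod_i\varphi_i\big(S(g,X)_i\big)-\prod_i\int\varphi_i\,d\nu_u\Big|\le2\epsilon$$
for each tuple. Let $\epsilon\to0$, and let the tuples exhaust a countable dense set. This gives the required convergence in law. ∎
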